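# Relative Approximation of $p$-Wasserstein and Robust Partial $p$-Wasserstein Barycenters in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A barycenter of $m$ distributions minimizes a weighted mean of the $p$th powers of its distances to them. Relative approximations in near-linear time were known for the $1$-Wasserstein distance, but not for the $2$-Wasserstein distance. For the robust partial $p$-Wasserstein (RPW) metric of Raghvendra, Shirzadian and Zhang, both the computation of barycenters and the parallel computation of the metric were left open.

For every fixed $p\ge1$ and fixed dimension $d$, we compute a $(1+\varepsilon)$-approximate free-support barycenter of $m$ distributions with $n$ points each, under either distance, in $\tilde O(mn\,\varepsilon^{-O(p+d)})$ time. The algorithm is parallel, with polylogarithmic depth for constant $\varepsilon$. In an arbitrary $n$-point metric space, its work is $\tilde O(mn^2\varepsilon^{-O(p)})$. The proof repairs inconsistent transport plans by borrowing a small fraction of the input mass. It then expresses the existence of such a repair as a norm that a first-order method can minimize.

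## 1. Introduction

Let $(\mathcal X,c)$ be a metric space of diameter at most $1$, and let $1\le p<\infty$. A *partial transport plan* between distributions $\mu$ and $\nu$ is a nonnegative measure $\gamma$ on $\mathcal X\times\mathcal X$ whose marginals are dominated by $\mu$ and $\nu$. Its cost is $w_p(\gamma)=(\int c^p\,d\gamma)^{1/p}$. Write $W_{p,1-\delta}(\mu,\nu)$ for the least cost of a plan of mass $1-\delta$, so that $W_p=W_{p,1}$ is the $p$-Wasserstein distance. To limit the influence of outliers, Raghvendra et al. (2024) introduced the *$(p,k)$-RPW metric*
$$\Pi_{p,k}(\mu,\nu)=\min\{\delta\in[0,1] : W_{p,1-\delta}(\mu,\nu)\le k\delta\}.$$

Given distributions $\mu_1,\dots,\mu_m$ and positive weights $\lambda_i$ that sum to $1$, a *barycenter* is a distribution $\nu$ on $\mathcal X$ that minimizes
$$\mathrm{cost}(\nu)=\Big(\sum_{i=1}^m\lambda_i\,\mathrm{dist}(\mu_i,\nu)^p\Big)^{1/p}.$$
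Here dist is $W_p$ or $\Pi_{p,k}$, and OPT denotes the optimal value. The $2$-Wasserstein barycenter is the standard geometric average of distributions (Agueh & Carlier, 2011; Cuturi & Doucet, 2014).

Computing it is NP-hard in high dimension. In a fixed dimension $d$ it takes $(mn)^{O(d)}$ time for inputs with $n$ points each (Altschuler & Boix-Adserà, 2021; 2022). Restricting the support to the input points loses a constant factor (Borgwardt, 2022).

First-order methods are faster, but their error is additive. On a fixed support of $n$ points, an error of $\delta$ in $\mathrm{cost}^p$ takes $\tilde O(mn^2/\delta)$ time (Dvinskikh & Tiapkin, 2021). Such a guarantee is weak when the inputs are similar. For instance, two uniform samples from the square have $W_2^2=\Theta(\log n/n)$ (Ajtai et al., 1984), so a relative guarantee costs almost another factor of $n$.

For two distributions, one can use minimum-cost flow. That problem takes almost-linear time (Chen et al., 2022), and a recent preprint gives near-linear time (arXiv:2612.21496). For $m\ge3$, however, the barycenter linear program is not a minimum-cost flow problem (Lin et al., 2020).

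The closest result to ours is that of Agarwal et al. (2025). For $p=1$ in fixed dimension, they obtain a relative approximation in time near-linear in $n$ by boosting an algorithm for tree metrics. For $p>1$, tree metrics distort $c^p$ by polynomial factors, and $W_p(\mu,\nu)$ is no longer a function of $\mu-\nu$.

Robust barycenters have been studied with penalized marginals (Le et al., 2021) and with truncated costs (Cheng & Liu, 2026). For RPW, sequential approximations of the distance are known (Raghvendra et al., 2024; Lahn et al., 2025). The first of these papers closes by asking for barycenters and for a parallel algorithm. This leads to the following question.

*For $p>1$, can a Wasserstein or RPW barycenter be approximated to within a relative error in near-linear time?*

**Our Results:** We answer this question in two settings.

- **(E)** $\mathcal X$ is a cube of unit diameter in $\mathbb R^d$, with $d$ fixed. Each $\mu_i$ has at most $n$ support points, and the support of $\nu$ is unrestricted.
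- **(M)** $\mathcal X$ is any $n$-point metric space, given by its distance matrix.

Let $N\ge\max\{2,m,n,1/\varepsilon\}$ be an integer that bounds the precision of the input. That is, masses are multiples of $1/N$, distinct input points are at least $1/N$ apart, $\lambda_i\ge1/N$, and $1/N\le k\le N$. The notation $\tilde O$ hides factors polynomial in $\log N$.

**Theorem 1.1.** *Fix $p\ge1$, and let dist be $W_p$ or $\Pi_{p,k}$. A randomized algorithm returns, with high probability, a distribution $\nu$ with $\mathrm{cost}(\nu)\le(1+\varepsilon)\mathrm{OPT}$. Its work is $\tilde O(mn\,\varepsilon^{-O(p+d)})$ in setting (E) and $\tilde O(mn^2\varepsilon^{-O(p)})$ in setting (M). Its depth is $\tilde O(\varepsilon^{-2p-2})$.*

In (E), the work is near-linear in the size of the input. In (M), it is near-linear in the size of the usual linear program. To our knowledge, neither bound was known for $p=2$, even sequentially and for $m=3$. The same method also answers the question about parallel algorithms.

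**Theorem 1.2.** *The distances $\Pi_{p,k}(\mu_1,\mu_2)$ and $W_p(\mu_1,\mu_2)$ can be approximated to within a factor $1+\varepsilon$, with the bounds of Theorem 1.1 for $m=2$.*

The proof has three parts.

- *Repair.* The $m$ transport plans need not end at the same distribution. It is enough that their disagreement can be routed cheaply in a sparse undirected graph whose capacities are a small fraction of the input masses. See Lemma 2.2.
- *Preconditioning.* The existence of such a routing is tested by an explicit linear map. This lets us optimize over variables that are shared by many flows. See Theorem 3.1.
- *A reference distribution.* We describe $\nu$ by a plan that starts at one sampled input. All the flows then have bounded congestion and cost. See Section 4.

The second part builds on earlier ideas. Preconditioning and repeated correction of the residual are due to Sherman (2013; 2017). Our hierarchy is a variant of length-constrained expander hierarchies (Haeupler et al., 2022; 2026). It is built from the bottom up, as in Li et al. (2025), and one length scale at a time, as in Haeupler et al. (2025). The latter paper approximates undirected minimum-cost flow in almost-linear work and subpolynomial depth. One-parameter families of partitions appear in Andoni et al. (2020). A flow solver alone does not handle shared variables, so we prove in full the form of these tools that we need.

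### 1.1. Notations

Constants and exponents of logarithms may depend on $p$ and $d$. A positive number is *moderate* if it lies in $[N^{-O(1)},N^{O(1)}]$. High probability means probability at least $1-N^{-C}$ for any prescribed constant $C$. We use a parallel RAM with real arithmetic, elementary functions and real random variables. We assume that $\varepsilon$ is below a small constant and prove bounds of the form $1+O(\varepsilon)$.

Write $\Pi=\Pi_{p,k}$. Raghvendra et al. (2024, Theorem 2.1 and Lemma 4.3) prove that $\Pi$ is a metric and that
$$k\Pi\le W_p\le k\Pi+k^{-1/p}.\tag{1}$$
By definition, a plan of mass at least $1-\delta$ and cost at most $W$ shows that $\Pi\le\max\{\delta,W/k\}$. In particular, $\Pi(\mu,\nu)\le\frac12\|\mu-\nu\|_1$. Leaving $(1-t)\mu$ in place and scaling an optimal plan by $t\in[0,1]$ gives
$$\Pi\big(\mu,(1-t)\mu+t\sigma\big)\le t^{1/p}\,\Pi(\mu,\sigma).\tag{2}$$

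Graphs $G=(V,E)$ are undirected, have size $N^{O(1)}$, and have moderate capacities $u_e$ and lengths $\ell_e$. For a signed flow $f$, the vector of net outflows is $Bf$, the cost is $\ell(f)=\sum_e\ell_e|f_e|$, and the congestion is $\max_e|f_e|/u_e$. For $x\in\mathbb R^V$ and $E'\subseteq E$, let
$$\Psi_{E'}(x)=\sum_{e=vv'\in E'}u_e\big(|x_v-x_{v'}|-\ell_e\big)_+,\qquad \Psi=\Psi_E.$$

## 2. Repairing Transport Plans

Fix a finite set $Y\subseteq\mathcal X$ of candidate locations, with $Y=\mathcal X$ in setting (M). Fix also a moderate power of two $\Delta_0\le1$.

A *cluster tree* for a finite set $Z\supseteq Y$ is a rooted tree with $O(\log N)$ levels whose leaves are the points of $Z$. Each internal node $H$ has a moderate *size* $\Delta(H)$. The size is at least the diameter of the leaves below $H$, and at least twice the size of any internal child. Let $c_T(y,y')$ be the size of the lowest common ancestor of $y$ and $y'$, or $0$ if $y=y'$.

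**Lemma 2.1.** *Let $n'=O(\varepsilon^{-d}\log N)$ in (E) and $n'=n$ in (M). With high probability, in $\tilde O(|Z|n')$ work and $\tilde O(1)$ depth, one can build a cluster tree and, for each $a\in Z$:*

1. *a set of $\tilde O(1)$ internal nodes, the **portals** of $a$. The leaves below a portal $H$ are within distance $2\Delta(H)$ of $a$. Every $y\in Z$ is below a portal of size $\tilde O(c(a,y)+\Delta_0)$;*
2. *a set of at most $n'$ points of $Y$, the **targets** of $a$. For every $y\in Y$, some target $y'$ satisfies $c_T(y,y')\le\varepsilon c(a,y)+\Delta_0$.*

*The targets, and the part of the tree above $Y$, do not depend on $Z$.*

The proof is in Appendix A.1. For a distribution $\sigma$ on $Z$, we define a graph $G(\sigma)$ on the nodes of the tree.

- The edge from a node to its parent $H$ has length $\Delta(H)^p$ and capacity $1$.
- Each $a\in\operatorname{supp}\sigma$ has a *portal edge* to each of its portals $H$, of length $\Delta(H)^p$ and capacity $\sigma(a)$.

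The tree path between leaves $y,y'$ has length at most $4c_T(y,y')^p$. For $a\in\operatorname{supp}\sigma$, the *portal route* from $a$ to $y$ uses the portal given by Lemma 2.1 and then descends to $y$. Its length is $\tilde O((c(a,y)+\Delta_0)^p)$.

For $p>1$, a long path of short edges can be much cheaper than a direct move. Such a path does describe a transport plan if spare mass waits at each intermediate leaf to make the next move. We therefore add a little spare mass to both distributions and bound its effect by the triangle inequality. This idea is related to the comparison of $W_2$ with a weighted negative Sobolev norm (Peyre, 2018).

**Lemma 2.2.** *Let $\mu,\pi,\nu,\sigma$ be distributions on $Z$. Let $g$ be a flow in $G(\sigma)$ whose total absolute value on the portal edges of each leaf $a$ is at most $\varepsilon^p\sigma(a)$. Then*
$$\Pi(\mu,\nu)\le\max\Big\{\tfrac12\|\pi-\nu-Bg\|_1,\ \frac{W_p(\mu,\pi)+5\ell(g)^{1/p}}{k}\Big\}+\varepsilon\big(\Pi(\mu,\sigma)+\Pi(\nu,\sigma)\big).$$

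*Proof.* Place each internal node at the location of one of its leaves. Discard the cycles of $g$, and decompose the rest into simple paths from $(Bg)^+$ to $(Bg)^-$. Cut each path at its intermediate leaves. A leaf has only one tree edge, so the amount $\vartheta(a)$ that is cut at $a$ is at most $\varepsilon^p\sigma(a)$.

Each piece consists of a tree path and at most two portal edges. The ends of a portal edge $e$ are within distance $2\ell_e^{1/p}$. The ends of a tree path are within distance $\ell_e^{1/p}$, where $e$ is its longest edge. Hence the pieces form a plan from $(Bg)^++\vartheta$ to $(Bg)^-+\vartheta$ of cost at most $5\ell(g)^{1/p}$.

Put $q=\pi-\nu-Bg$. Its entries sum to zero, and $Bg=(\pi+q^-)-(\nu+q^+)$. By leaving all remaining mass in place, we extend our plan to a complete plan from $\pi+q^-+\varepsilon^p\sigma$ to $\nu+q^++\varepsilon^p\sigma$. The triangle inequality for $W_p$ then gives a complete plan
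$$\text{from }\ \mu+q^-+\varepsilon^p\sigma\ \text{ to }\ \nu+q^++\varepsilon^p\sigma$$
of cost at most $W_p(\mu,\pi)+5\ell(g)^{1/p}$. Delete the mass that leaves $q^-$ or enters $q^+$. At least $1+\varepsilon^p-\frac12\|q\|_1$ remains.

It follows that the maximum in the statement bounds the RPW distance between $(\mu+\varepsilon^p\sigma)/(1+\varepsilon^p)$ and $(\nu+\varepsilon^p\sigma)/(1+\varepsilon^p)$. Equation (2) and the triangle inequality for $\Pi$ finish the proof. ∎

## 3. Flow Programs

In this section, we solve convex problems whose constraints include conservation of flow. The error that we allow is the kind that Lemma 2.2 can repair. Call $b\in\mathbb R^V$ *$\eta$-small* if some flow $g$ satisfies
$$|g|\le\eta u\qquad\text{and}\qquad \ell(g)+\|b-Bg\|_1\le\eta.\tag{3}$$

A *simple set* $\mathcal Z$ consists of the vectors $z\ge0$ that satisfy two families of constraints.

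- The coordinates are partitioned into *blocks* $I$, each with a constraint $\sum_{j\in I}z_j\le a_I$, where $\sum_Ia_I\le1$.
- Disjoint *groups* $I'$, each inside a block, have constraints $\sum_{j\in I'}z_j/\upsilon_j\le1$.

In any block that has a group of two or more coordinates, these coefficients must be moderate.

A *flow program* of width $\Omega\ge1$ consists of a graph, a simple set $\mathcal Z$, a vector $b\in\mathbb R^V$, linear maps $f(z)\in\mathbb R^E$ and $s(z)\in\mathbb R^V$, and a convex function $\Gamma\ge0$. We require that

- $|f(z)|\le\Omega u$ for $z\in\mathcal Z$;
- $\ell(f(z))+\|s(z)\|_1\le\Omega\|z\|_1$ for all real vectors $z$;
- $\Gamma$ has subgradients of $\ell_\infty$-norm at most $\Omega$ on $\mathcal Z$.

The *residual* is $\mathrm{res}(z)=b+s(z)-Bf(z)$. A *solution* is a point $z\in\mathcal Z$ with $\mathrm{res}(z)=0$ and $\Gamma(z)=0$. The *size* $S=N^{O(1)}$ counts vertices, edges, coordinates, and nonzero entries of the maps. We assume that $\Gamma$ and a subgradient can be evaluated in $\tilde O(S)$ work and $\tilde O(1)$ depth.

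**Theorem 3.1.** *Let $\Omega$ and $\eta\le1$ be moderate. With high probability, in $\tilde O(S\Omega^2/\eta^2)$ work and $\tilde O(\Omega^2/\eta^2)$ depth, one can either correctly report that a flow program has no solution, or find $z\in\mathcal Z$ with $\Gamma(z)\le\eta$, together with a flow showing that $\mathrm{res}(z)$ is $\eta$-small.*

### 3.1. Hierarchies

A *demand* $D$ assigns nonnegative amounts to ordered pairs of vertices. Its *load* at $v$ is $\sum_{v'}(D(v,v')+D(v',v))$. To *route* $D$ is to send each amount along walks between its two endpoints, where opposite directions do not cancel. If $D$ can be routed with congestion $\kappa$ on walks of length at most $h$, then summing along the walks gives
$$\sum_{v,v'}D(v,v')\big(|x_v-x_{v'}|-h\big)_+\le\kappa\Psi(x).\tag{4}$$

Let $\theta$ be uniform in $(0,\frac12)$, and let $L=\Theta(\log N)$. A *hierarchy* consists of

- edge sets $E_0\supseteq\dots\supseteq E_L=\emptyset$, and
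- for each $\theta$, successively coarser partitions $\mathcal P_0^\theta,\dots,\mathcal P_L^\theta$ of $V$, starting with the singletons.

Let $\beta_i^\theta(v)$ be the total capacity of the edges of $E_i$ at $v$ that are cut by $\mathcal P_i^\theta$. Thus $\beta_0^\theta\ge\dots\ge\beta_L^\theta=0$. The hierarchy has *scale* $h$ and *quality* $\alpha\ge1$ if the following hold.

- **(H1)** An edge $e\notin E_i$ is cut by $\mathcal P_i^\theta$ with probability at most $\alpha\ell_e/h$.
- **(H2)** Let $i<L$. Suppose that a demand has load at most $\mathbb E_\theta\beta_i^\theta$, and that each of its pairs shares a part of $\mathcal P_{i+1}^\theta$ for some $\theta$. Then it can be routed with congestion $\alpha$ on walks of length at most $\alpha h$.
- **(H3)** Parts are specified by vertex labels of $\tilde O(1)$ bits. Each label changes at most $\alpha$ times as $\theta$ varies.

Multiplying all capacities by a constant preserves these properties. If $h\le\min_e\ell_e$, they hold for the *trivial* hierarchy, in which all parts are singletons and all $E_i$ are empty.

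### 3.2. A Linear Test for Small Residuals

Suppose that we have hierarchies of quality $\alpha=\tilde O(1)$ at the scales $h_j=2^{-j}$, for $1\le j\le J=O(\log N)$, and that the last one is trivial. We add $j$ as a first subscript and use the same $\theta$ at all scales. For $j=0$, let $h_0=1$, let every partition be $\{V\}$, and let every edge set be empty.

For $j\ge1$ and $0\le i,i'\le L$, consider a part $C$ of the common refinement of $\mathcal P^\theta_{j,i}$ and $\mathcal P^\theta_{j-1,i'}$. An edge leaving $C$ is *paid* if it is cut by one of these two partitions and belongs to the corresponding edge set. Otherwise it is *free*. The total capacity $\mathrm{cap}(C)$ of the paid edges satisfies
$$\mathrm{cap}(C)\le\sum_{v\in C}\big(\beta^\theta_{j,i}(v)+\beta^\theta_{j-1,i'}(v)\big).\tag{5}$$

Define a matrix $R$ with one row for each such part and each maximal interval of $\theta$ on which the part and the labels of its vertices and their neighbors stay fixed. This row $\iota$ maps $b$ to $b(C)$. It has capacity $\mathrm{cap}_\iota=\mathrm{cap}(C)$, and its weight $a_\iota$ is $h_j$ times the probability of the interval. With the convention $0/0=0$, put
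$$\|y\|_{\rm cap}=\max_\iota\frac{|y_\iota|}{\mathrm{cap}_\iota},\qquad \|y\|_{\rm len}=\sum_\iota a_\iota|y_\iota|,\qquad \|b\|_R=\min_{Rb=y+y'}\max\{\|y\|_{\rm cap},\|y'\|_{\rm len}\}.$$
Split $RB=R_{\rm paid}+R_{\rm free}$ according to the two kinds of edges.

By (H3), there are $\tilde O(|V|+|E|)$ rows. Sort them by $(j,i,i')$, then by label, and then by $\theta$. Each column of the three matrices then consists of $\tilde O(1)$ constant runs. Prefix sums therefore apply these matrices and their transposes in near-linear work and $\tilde O(1)$ depth.

**Lemma 3.2.** *Let $A=24\alpha J(L+1)^2$.*

*(a) We have $\|R_{\rm paid}f\|_{\rm cap}\le\max_e|f_e|/u_e$, $\ \|R_{\rm free}f\|_{\rm len}\le A\,\ell(f)$, and $\|Rs\|_{\rm len}\le A\|s\|_1$.*

*(b) Every vector $b$ is $A\|b\|_R$-small.*

*Proof.* For each $(j,i,i')$, property (H1) shows that an edge $e$ is a free boundary edge with probability at most $2\alpha\ell_e/h_j$. Each edge leaves at most two parts, and each vertex lies in one. This gives (a).

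For (b), assume by scaling that $\|b\|_R\le1$. Then $\sum_\iota a_\iota(|(Rb)_\iota|-\mathrm{cap}_\iota)_+\le1$. By the minimax theorem,
$$\min_{|g|\le Au}\big(\ell(g)+\|b-Bg\|_1\big)=\max_{\|x\|_\infty\le1}\big(\langle b,x\rangle-A\Psi(x)\big).$$
So it suffices to prove that $\langle b,x\rangle\le A+A\Psi(x)$ whenever $\|x\|_\infty\le1$. We suppress $\theta$ in the notation.

*One scale.* Fix $j\ge1$ and let $\bar x_0=x$. For $i\ge1$, define $\bar x_i$ on each part $C$ of $\mathcal P_{j,i}$ to be the constant $t\in\{x_v:v\in C\}$ that minimizes
$$\sum_{v\in C}\beta_{j,i-1}(v)\big(|x_v-t|-\alpha h_j\big)_+.$$
Put $\mathrm{err}_i=(|x-\bar x_i|-\alpha h_j)_+$.

The minimum is at most the average over $t=x_{v'}$, where $v'\in C$ is drawn in proportion to $\beta=\beta_{j,i-1}$. Consider the demand that assigns $\beta(v)\beta(v')/\beta(C)$ to each pair in each part with $\beta(C)>0$, averaged over $\theta$. Its load is $2\mathbb E\beta$. Hence (H2) and (4) give
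$$\mathbb E\langle\beta_{j,i-1},\mathrm{err}_i\rangle\le2\alpha\Psi(x).$$

Let $\mathrm{sh}(t)=\operatorname{sign}(t)(|t|-2\alpha h_j)_+$. Define
$$y_{j,L}=\bar x_L,\qquad y_{j,i}=y_{j,i+1}+\mathrm{sh}(\bar x_i-\bar x_{i+1}).$$
Then $y_{j,i}$ is constant on the parts of $\mathcal P_{j,i}$, and $|y_{j,i}-y_{j,i+1}|\le\mathrm{err}_i+\mathrm{err}_{i+1}$. Since $\beta_{j,i}$ decreases with $i$ and $\mathrm{err}_0=0$, we get
$$\|y_{j,0}-x\|_\infty\le2L\alpha h_j,\qquad \mathbb E\big\langle\beta_{j,i},|y_{j,i}-y_{j,i+1}|\big\rangle\le4\alpha\Psi(x)\quad(i<L).\tag{6}$$
Both bounds also hold for $j=0$ if we set $y_{0,i}=0$. The last hierarchy is trivial, so $y_{J,0}=x$. Therefore $x=\sum_{j=1}^J(y_{j,0}-y_{j-1,0})$.

*Two adjacent scales.* Fix $j\ge1$. Let $q_{i,i'}$ be $y_{j,i}-y_{j-1,i'}$ clipped to $[-6L\alpha h_j,6L\alpha h_j]$, and let $q_{i,i'}=0$ if either index is $L+1$. By (6), clipping does not affect $q_{0,0}$. The mixed differences
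$$\partial_{i,i'}=q_{i,i'}-q_{i+1,i'}-q_{i,i'+1}+q_{i+1,i'+1},\qquad 0\le i,i'\le L,$$
therefore sum to $y_{j,0}-y_{j-1,0}$.

Each $\partial_{i,i'}$ is constant on the parts $C$ associated with $(j,i,i')$, and is bounded by $24L\alpha h_j$. Clipping is $1$-Lipschitz, so we also have
$$|\partial_{i,i'}|\le2|y_{j,i}-y_{j,i+1}|\ \ (i<L),\qquad |\partial_{i,i'}|\le2|y_{j-1,i'}-y_{j-1,i'+1}|\ \ (i'<L).$$
By (5),
$$\langle b,\partial_{i,i'}\rangle\le24L\alpha h_j\sum_C\big(|b(C)|-\mathrm{cap}(C)\big)_++\big\langle\beta_{j,i}+\beta_{j-1,i'},|\partial_{i,i'}|\big\rangle.$$
By (6), and because $\beta$ vanishes at level $L$, the last term has expectation at most $16\alpha\Psi(x)$. Summing over $(j,i,i')$ and averaging over $\theta$ gives
$$\langle b,x\rangle\le24L\alpha+16\alpha J(L+1)^2\Psi(x).\qquad∎$$

### 3.3. Induction on the Scale

The linear test yields a solver, and the solver yields the next hierarchy. The following two lemmas are proved in Appendix A.2.

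**Lemma 3.3.** *Given the hierarchies of Section 3.2, the conclusion of Theorem 3.1 holds. Moreover, if $\Gamma\equiv0$ and $\|b\|_1\le\Omega$, then a report that there is no solution comes with a vector $x$ such that $\langle x,\mathrm{res}(z)\rangle>0$ for all $z\in\mathcal Z$.*

**Lemma 3.4.** *Suppose that $G$ has two isolated vertices. Given the hierarchies of Section 3.2, one can build a hierarchy of scale $1$, with high probability, in $\tilde O(|V|+|E|)$ work and $\tilde O(1)$ depth. Its quality $\alpha_0=\tilde O(1)$ does not depend on the quality of the given hierarchies.*

*Proof of Theorem 3.1.* Add two isolated vertices, and start with the trivial hierarchy at a scale $2^{-J}\le\min\{\frac12,\min_e\ell_e\}$. For $h=2^{-J+1},\dots,\frac12$ in turn, apply Lemma 3.4 with all lengths divided by $h$. Every hierarchy has quality $\alpha_0$, so no loss accumulates over the $O(\log N)$ scales. Then apply Lemma 3.3. ∎

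## 4. Algorithms to Compute Barycenters

We first optimize near a given reference distribution. We then use that procedure to compute distances and barycenters.

### 4.1. Optimizing near a Reference Distribution

Let $\mu_0,\dots,\mu_m$ have at most $n$ atoms each, all of moderate mass, and suppose that $\operatorname{supp}\mu_0\subseteq Y$. Let $r_0,\dots,r_m$ be moderate radii with $r_0\le r_i$. Let $\omega_1,\dots,\omega_m$ be moderate weights that sum to $1$. Define
$$\mathcal K=\{\nu\text{ on }Y:\Pi(\mu_i,\nu)\le r_i\text{ for }0\le i\le m\},\qquad F(\nu)=\sum_{i=1}^m\omega_i\Big(\frac{\Pi(\mu_i,\nu)}{r_i}\Big)^p.$$

**Lemma 4.1.** *If $\mathcal K\neq\emptyset$, then with high probability one can compute a distribution $\nu$ on $Y$ and a number $\hat F$ such that*
$$\Pi(\mu_0,\nu)\le9r_0\qquad\text{and}\qquad F(\nu)-O(\varepsilon)\le\hat F\le\min_{\mathcal K}F+O(\varepsilon).$$
*The work is $\tilde O(m(n+|Y|)n'\varepsilon^{-2p-3})$ and the depth is $\tilde O(\varepsilon^{-2p-2})$.*

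*Proof.* Choose $\Delta_0\le\varepsilon kr_0$. For $i\ge1$, let $\sigma_i=(\mu_0+\mu_i)/2$, and build $G_i=G(\sigma_i)$ on $Y\cup\operatorname{supp}\mu_i$. Let $n_P=\tilde O(1)$ bound the number of portals of a point. We write $|s|$ for the mass of a nonnegative vector $s$.

**Variables.** For each $0\le i\le m$, there are three kinds of nonnegative variables:

- moves $\gamma_i(a,y)$ from each $a\in\operatorname{supp}\mu_i$ to its targets $y$;
- deleted masses $s_i(a)$, for $a\in\operatorname{supp}\mu_i$;
- inserted masses $t_i(y)$, for $y\in Y$.

For $i\ge1$, there is also a flow $\xi_i$ on the tree edges of $G_i$, represented by its positive and negative parts. Put $C_i=\sum\gamma_i(a,y)(c(a,y)+\Delta_0)^p$. We impose
$$s_i(a)+\sum_y\gamma_i(a,y)\le\mu_i(a),\qquad \frac{C_i}{(2kr_i)^p}+\frac{|s_i|+|t_i|}{r_i}\le3,\tag{7}$$
$$\|\xi_i\|_\infty\le2,\qquad \ell(\xi_i)\le8(2\varepsilon kr_i)^p.\tag{8}$$

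Let $\pi_i$ be the distribution obtained from $\mu_i$ by making the moves $\gamma_i$. The tentative barycenter is $\nu'=\pi_0-s_0+t_0$. By (7), it is a nonnegative measure on $Y$. The residual in $G_i$ is
$$e_i=\pi_i-s_i+t_i-B\xi_i-\nu'.$$
The objective is
$$\hat F=\sum_{i=1}^m\omega_i\Big(\frac{V_i}{r_i}\Big)^p,\qquad V_i=\max\Big\{\frac{C_i^{1/p}}k,\ \frac{|s_i|+|t_i|+\big||s_0|-|t_0|\big|}{2}\Big\}.$$
Each $V_i^p$ is the maximum of a linear function and a convex function, so $\hat F$ is convex.

**This is a flow program.** Let $f_i$ and $f_{0,i}$ send $\gamma_i$ and $\gamma_0$ along portal routes in $G_i$. Then
$$e_i=(\mu_i-\mu_0)+(t_i-s_i-t_0+s_0)-B(f_i-f_{0,i}+\xi_i).$$
By (7) and (8), the flow in this expression has congestion at most $4$.

Take the disjoint union of the graphs $G_i$. In $G_i$, multiply masses and capacities by $\omega_i/r_i$, and multiply lengths by $r_i/(kr_i)^p$. A mass $\delta$ now counts as $\omega_i\delta/r_i$, and a flow cost $C$ counts as $\omega_iC/(kr_i)^p$.

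Scale the variables so that the second constraints in (7) and (8) become blocks. The bound is $\frac12$ for the block with $i=0$, and $\omega_i/4$ for each of the two blocks with a given $i\ge1$. The first constraints in (7) and (8) become groups.

Since $r_0\le r_i$ and $\sum_i\omega_i=1$, one unit of any scaled variable contributes $\tilde O(1)$ to $\ell(f(z))+\|s(z)\|_1$. Similarly, since $V_i=O(r_i)$, the subgradients of $\hat F$ are $O(1)$. Hence the width is $\tilde O(1)$.

Apply Theorem 3.1 with $\eta=\varepsilon^{p+1}/n_P$ and $\Gamma=(\hat F-\tau)_+$, in parallel for all multiples $\tau$ of $\varepsilon$ in $[0,2^p+1]$. Keep the returned point with the least $\hat F$.

**Upper bound on $\hat F$.** Let $\nu^*\in\mathcal K$, and put $\Pi_i^*=\Pi(\mu_i,\nu^*)$. For each $i\ge0$, take a plan from $\mu_i$ to $\nu^*$ of mass $1-\Pi_i^*$ and cost at most $k\Pi_i^*$. Let $s_i$ and $t_i$ be the untransported parts of $\mu_i$ and $\nu^*$.

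Redirect each move $a\to y$ to the target $y'$ given by Lemma 2.1. Let $\xi_i^*$ carry this mass from $y'$ to $y$ in the tree. Minkowski's inequality gives
$$C_i^{1/p}\le k\Pi_i^*+3\varepsilon kr_i,\qquad \ell(\xi_i^*)\le4(2\varepsilon kr_i)^p.$$
Moreover, $\pi_i-s_i+t_i-B\xi_i^*=\nu^*$ for every $i\ge0$. With $\xi_i=\xi_i^*-\xi_0^*$, all constraints hold, every $e_i$ vanishes, and $V_i\le\Pi_i^*+3\varepsilon r_i$. So the point that we keep has $\hat F\le F(\nu^*)+O(\varepsilon)$.

**The output.** Let $\nu=\nu'/|\nu'|$, or any distribution on $Y$ if $\nu'=0$. Then $\|\nu-\nu'\|_1=\big||s_0|-|t_0|\big|$. By (7),
$$\Pi(\mu_0,\nu)\le C_0^{1/p}/k+\tfrac12\|\pi_0-\nu\|_1\le6r_0+3r_0.$$
Since $\mathcal K\ne\emptyset$, we have $\Pi(\mu_0,\mu_i)\le2r_i$. Together with (2), this shows that all distances among $\mu_0,\mu_i,\sigma_i,\nu$ are $O(r_i)$.

Theorem 3.1 supplies flows $g_i$ of congestion at most $\eta$. In the original units, they satisfy
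$$\sum_i\omega_i\Big(\frac{\ell(g_i)}{(kr_i)^p}+\frac{\|e_i-Bg_i\|_1}{r_i}\Big)\le\eta.$$
The indices for which the expression in parentheses exceeds $\varepsilon^p$ have total weight at most $\varepsilon$. They contribute $O(\varepsilon)$ to $F(\nu)$.

For any other index, put $g=\xi_i+g_i$. This flow carries at most $\varepsilon^p\sigma_i(a)$ on the portal edges at $a$, and $\ell(g)^{1/p}=O(\varepsilon kr_i)$. The vector
$$\pi_i-\nu-Bg=(e_i-Bg_i)+s_i-t_i+(\nu'-\nu)$$
has $\ell_1$-norm at most $2V_i+\varepsilon r_i$. Also, $W_p(\mu_i,\pi_i)\le kV_i$. Lemma 2.2 gives $\Pi(\mu_i,\nu)\le V_i+O(\varepsilon r_i)$. Summing over $i$ proves that $F(\nu)\le\hat F+O(\varepsilon)$. ∎

### 4.2. Computing the Distance

Let $\mu_0,\mu_1$ have moderate atoms, and suppose that $\Pi:=\Pi(\mu_0,\mu_1)\le r$. Apply Lemma 4.1 with $m=1$, $r_1=r$ and $r_0=\varepsilon r$, taking $Y=\operatorname{supp}\mu_0$ in (E). We have $\mu_0\in\mathcal K$ and $\Pi(\mu_0,\nu)\le9\varepsilon r$. Hence
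$$\hat F=(\Pi/r)^p\pm O(\varepsilon).$$

Start with $r=1$, and halve $r$ as long as $\hat F\le3^{-p}$ and $r>N^{-C}$. Each halving preserves $\Pi\le r$. When we stop, either $r\le N^{-C}$ or $\Pi\ge r/4$. In both cases,
$$\big|r\hat F^{1/p}-\Pi\big|\le O(\varepsilon\Pi+N^{-C}).\tag{9}$$

*Proof of Theorem 1.2.* Equal inputs are detected directly. Distinct inputs have total variation distance at least $1/N$. Any plan between them of mass at least $1-1/(2N)$ therefore moves mass at least $1/(2N)$ over distance at least $1/N$. This gives $\Pi\ge1/(2N^3)$, so (9) is a relative bound for large $C$.

Similarly, $W_p\ge N^{-2}$. To approximate $W_p$, use (1) with $k=N^{\lceil5p\rceil}$, and replace $N$ by $k$. ∎

### 4.3. Choosing the Support and the Reference

Assume that the inputs are not all equal. Then the preceding bound gives $\mathrm{OPT}\ge1/(4N^4)$ for RPW.

An RPW barycenter may have atoms that are far from the reference distribution. In (E), we cover these atoms by sampling a few more inputs. Let $s=\lceil\varepsilon^{-p}\rceil$, draw indices $j_0,\dots,j_s$ independently according to $\lambda$, and set $\mu_0=\mu_{j_0}$.

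Take $\Delta_0\le N^{-6}/4$. For every support point $a$ of a sampled input, put into $Y$ the point $a$ and the centers of all dyadic cubes of diameter $\Delta\ge\Delta_0$ that are within distance $2\Delta/\varepsilon^2$ of $a$. Then $|Y|=\tilde O(n\varepsilon^{-p-2d})$. For each such $a$, every $z\in\mathcal X$ is within distance $\varepsilon^2c(z,a)+\Delta_0$ of $Y$.

In (M), we draw only $j_0$ and keep $Y=\mathcal X$.

**Lemma 4.2.** *With probability at least $1/4$, some distribution $\nu_Y$ on $Y$ has $\mathrm{cost}(\nu_Y)\le(1+O(\varepsilon))\mathrm{OPT}$ and $\Pi(\mu_0,\nu_Y)\le5\,\mathrm{OPT}$.*

*Proof.* In (M), this follows from Markov's inequality.

In (E), fix a finitely supported $\nu^*$ of cost $\Lambda\le(1+\varepsilon)\mathrm{OPT}$. One exists by rounding to a fine grid. Put $\Pi_i^*=\Pi(\mu_i,\nu^*)$. The optimal partial plans couple a random point $z\sim\nu^*$ with partners $x_i\in\operatorname{supp}\mu_i\cup\{\bot\}$, where $\bot$ means unmatched, so that
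$$\Pr[x_i=\bot]\le\Pi_i^*,\qquad \mathbb E\big[c(z,x_i)^p;\,x_i\ne\bot\big]\le(k\Pi_i^*)^p.$$

Let $z'$ be a point of $Y$ nearest to $z$, and let $\nu_Y$ be its law. Call an outcome *lost* if $x_{j_l}=\bot$ for all $0\le l\le s$. On the other outcomes, $c(z,z')$ has $L^p$-norm at most $k\rho$, where
$$\rho=\varepsilon^2\Big(\sum_{l=0}^s(\Pi_{j_l}^*)^p\Big)^{1/p}+\Delta_0/k.$$
Let $\delta_i=\Pr[\text{lost and }x_i\ne\bot]$. Then $\delta_i\le\Pi^*_{j_0}$ and $\delta_{j_0}=0$. Dropping the lost outcomes from the $i$th plan gives
$$\Pi(\mu_i,\nu_Y)\le\Pi_i^*+\rho+\delta_i.\tag{10}$$

Let $q=\sum_i\lambda_i\mathbf 1[x_i\ne\bot]$. Averaging over the sampled indices as well,
$$\mathbb E\sum_i\lambda_i\delta_i=\mathbb E\big[q(1-q)^{s+1}\big]\le\frac{\mathbb E[1-q]}s\le\frac\Lambda s.$$
By three applications of Markov's inequality, with probability at least $1/4$ we have
$$\Pi_{j_0}^*\le4\Lambda,\qquad \sum_l(\Pi_{j_l}^*)^p\le4(s+1)\Lambda^p,\qquad \sum_i\lambda_i\delta_i\le4\Lambda/s.$$
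On this event, $\rho=O(\varepsilon\Lambda)$ and $\sum_i\lambda_i\delta_i^p\le(4\Lambda)^p/s\le(4\varepsilon\Lambda)^p$. Both claims follow from (10) and Minkowski's inequality. ∎

*Proof of Theorem 1.1.* Consider RPW first. Sample $\mu_0$ and $Y$ as above. By Theorem 1.2, compute numbers $\hat\Pi_i$ between $\Pi(\mu_0,\mu_i)$ and $2\Pi(\mu_0,\mu_i)$. For each power of two $r\in[1/(4N^4),1]$, run Lemma 4.1 with
$$r_0=5r,\qquad r_i=r_0+\hat\Pi_i,\qquad \omega_i=\frac{\lambda_ir_i^p}{\sum_j\lambda_jr_j^p}.$$

Suppose that the event of Lemma 4.2 holds and that $\mathrm{OPT}\le r\le2\,\mathrm{OPT}$. Then $\nu_Y\in\mathcal K$. The triangle inequality through $\nu_Y$ gives $\sum_i\lambda_ir_i^p=O(\mathrm{OPT}^p)$. The output therefore satisfies
$$\mathrm{cost}(\nu)^p\le\mathrm{cost}(\nu_Y)^p+O(\varepsilon)\sum_i\lambda_ir_i^p\le(1+O(\varepsilon))\,\mathrm{OPT}^p.$$

Repeat the sampling $O(\log N)$ times in parallel, and ignore runs that return no point. Round the masses of each candidate to multiples of $N^{-C}$, estimate its cost by (9), and return the best candidate. For large $C$, the additive errors are below $\varepsilon\,\mathrm{OPT}$. The bounds on work and depth follow from Lemma 4.1 and the size of $Y$.

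For $W_p$, the optimal cost is at least $1/(2N^3)$. With $k=N^{\lceil5p\rceil}$, equation (1) shows that $k$ times the RPW cost is within $N^{-5}$ of the Wasserstein cost, for every $\nu$. So the RPW algorithm solves this case too. ∎

## 5. Conclusion

For every fixed $p$, Wasserstein and RPW barycenters admit relative approximations in near-linear work and polylogarithmic depth. The RPW version also inherits the robustness of the metric. If a $\delta$ fraction of every input is corrupted, each cost changes by at most $\delta$. The output then has cost at most $(1+\varepsilon)\mathrm{OPT}+(2+\varepsilon)\delta$ on the clean inputs.

The results are asymptotic. The exponents of the logarithms are large, and we make no claim about practical running times. The bounds depend on the logarithm of the input precision, and they grow exponentially with $p$. In particular, the Lévy–Prokhorov case $p=\infty$ is not covered.

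## A. Missing Proofs and Details

### A.1. Missing Proofs of Section 2

*Proof of Lemma 2.1.* **Setting (E).** The internal nodes are the nonempty dyadic cubes of diameter at least $\Delta_0$, and the size of a cube is its diameter. At each level, the portals of $a$ are the cubes that equal or touch the cube containing $a$. One of them contains $y$ once the side length is at least $c(a,y)$, and the root always does.

For the targets, choose one point of $Y$ from every cube of size $\Delta$ that meets $Y$ and is within distance $2\Delta/\varepsilon$ of $a$. Given $y\in Y$, consider the largest cube containing $y$ that has size at most $\max\{\varepsilon c(a,y),\Delta_0\}$. This cube contributes the required target.

**Setting (M).** We use exponential shifts, as in Miller et al. (2015). Let $\rho_j=\Delta_0(C\log N)^j$. The leaves form level $0$, and the nodes of level $j\ge1$ have size $\rho_{j+1}$.

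To form level $j$, draw independent exponential variables $X_v$ of mean $\rho_j$, for $v\in\mathcal X$. Each node of level $j-1$ selects one of its leaves $y$ and chooses the center $v$ that maximizes $X_v-c(y,v)$. Nodes with the same center receive a common parent. Once $\rho_j\ge1$, all nodes instead receive a single parent, which is the root.

With high probability, $c(y,v)\le\max_{v'} X_{v'}=O(\rho_j\log N)$. So for large $C$, the sizes bound the diameters.

The portals of $a$ at level $j$ are the nodes that have a leaf within distance $\rho_j$ of $a$. Such a node has a child whose selected leaf is within $2\rho_j$ of $a$. Its center therefore has a value $X_v-c(a,v)$ within $4\rho_j$ of the largest such value.

Condition on the $(t+1)$st largest value and on the $t$ indices above it. By memorylessness, all $t$ of them are within $4\rho_j$ of it with probability at most $(1-e^{-4})^t$. Hence there are $O(\log N)$ portals per level with high probability. The first level with $\rho_j\ge c(a,y)$ supplies the portal for $y$. Finally, every point is a target. ∎

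### A.2. Missing Proofs of Section 3

#### A.2.1. Solving a Flow Program

*Proof of Lemma 3.3.* Write $Rb=b'+b''$, where $b'$ is $Rb$ clipped coordinatewise to $\pm\Omega\,\mathrm{cap}$. If a solution exists, or if $\|b\|_1\le\Omega$, then Lemma 3.2(a) gives $\|b''\|_{\rm len}\le A\Omega$. If this inequality fails, report that there is no solution. Otherwise put
$$P(z)=b'-R_{\rm paid}f(z),\qquad Q(z)=b''+Rs(z)-R_{\rm free}f(z),$$
so that $R\,\mathrm{res}(z)=P(z)+Q(z)$. Let $\mathcal C_\infty$ and $\mathcal C_1$ be the balls of radius $\Omega'=2A\Omega$ for $\|\cdot\|_{\rm cap}$ and $\|\cdot\|_{\rm len}$. They contain $P(\mathcal Z)$ and $Q(\mathcal Z)$, respectively.

Introduce a further variable $y\in\mathcal C_\infty\cap\mathcal C_1$. We seek $\zeta=(z,y)$ for which both
$$\|U(\zeta)\|_{\rm cap},\ \text{ where }U(\zeta)=P(z)-y,\qquad\text{and}\qquad H(\zeta)=\|Q(z)+y\|_{\rm len}+\Gamma(z)$$
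are small. A solution $z^*$, with $y=P(z^*)=-Q(z^*)$, makes both of them zero.

Split $y$ into positive and negative parts, multiply its coordinate $\iota$ by $a_\iota/(2\Omega')$, and halve $z$. In these coordinates, $\zeta$ ranges over a simple set. On that set, $\|U\|_{\rm cap}\le2\Omega'$, and $H$ has subgradients of $\ell_\infty$-norm $O(\Omega')$.

**The iteration.** Let $\eta'=\eta/(3A)$, $T=\Theta((\Omega'/\eta')^2\log N)$ and $\kappa=\Omega'\sqrt{T/\log N}$. Let $\Phi_0(\zeta)=\kappa\sum_j\zeta_j\ln\zeta_j$. On the simple set, this function is $\kappa$-strongly convex in $\ell_1$ and has range $O(\kappa\log N)$. Let $\zeta_0$ be its minimizer. For $t=1,\dots,T$:

1. Choose $\psi_t$ in the dual unit ball of $\|\cdot\|_{\rm cap}$ by exponential weights over the signed rows, with past gains $U(\zeta_1),\dots,U(\zeta_{t-1})$.
2. Let $H_t\le H$ be the linearization of $H$ at $\zeta_{t-1}$, and put $\mathcal L_t=\langle\psi_t,U\rangle+H_t$.
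3. Let $\zeta_t$ minimize $\Phi_t=\Phi_{t-1}+\mathcal L_t$.

In step 3, the minimizer has the form $\zeta_j=\hat\zeta_j\exp(-\tau_I-\tau_{I'}/\upsilon_j)$, with a nonnegative multiplier for each block and each group. If all groups of a block are singletons, sorting finds the multipliers exactly. Otherwise the coefficients of the block are polynomially bounded, and nested bisection finds a feasible point within $N^{-C}$ of the minimizer in $\tilde O(1)$ steps. This error is absorbed by the slack in (11).

Put $d_t=\|\zeta_t-\zeta_{t-1}\|_1$. Strong convexity and the bound on subgradients give
$$\Phi_t(\zeta_t)\ge\Phi_{t-1}(\zeta_{t-1})+\mathcal L_t(\zeta_t)+\tfrac\kappa2d_t^2,$$
$$H(\zeta_t)\le H_t(\zeta_t)+O(\Omega'd_t)\le H_t(\zeta_t)+\tfrac\kappa2d_t^2+O(\Omega'^2/\kappa).$$
Summing over $t$ yields
$$\sum_t\big(\langle\psi_t,U(\zeta_t)\rangle+H(\zeta_t)\big)\le\min_\zeta\sum_t\mathcal L_t(\zeta)+O\big(\Omega'\sqrt{T\log N}\big).$$
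Exponential weights has regret $O(\Omega'\sqrt{T\log N})$ against any sequence of gains bounded by $2\Omega'$ (Freund & Schapire, 1997). With bars denoting averages over $t$, convexity therefore gives
$$\|U(\bar\zeta)\|_{\rm cap}+H(\bar\zeta)\le\min_\zeta\bar{\mathcal L}(\zeta)+\eta'/2.\tag{11}$$

If the left side is at most $\eta'$, then $\Gamma(\bar z)\le\eta$ and $\|\mathrm{res}(\bar z)\|_R\le\eta'$. Otherwise $\bar{\mathcal L}>0$ everywhere. A solution would give $\bar{\mathcal L}\le0$, so in this case there is no solution.

**The certificate.** Suppose that the second case occurs and that $\Gamma\equiv0$. Then
$$\bar{\mathcal L}=\langle\bar\psi,P(z)-y\rangle+\langle\varphi,Q(z)+y\rangle$$
for a known vector $\varphi$. Maximizing over $\mathcal C_\infty\cap\mathcal C_1$ is a fractional knapsack problem. Its dual solution, found by sorting, gives a vector $q$ with
$$\max_{y\in\mathcal C_\infty\cap\mathcal C_1}\langle\bar\psi-\varphi,y\rangle=\max_{y\in\mathcal C_\infty}\langle\bar\psi-q,y\rangle+\max_{y\in\mathcal C_1}\langle q-\varphi,y\rangle.$$
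Test the two maxima on the right with $P(z)$ and $-Q(z)$. This shows that
$$\langle q,P(z)+Q(z)\rangle\ge\min_y\bar{\mathcal L}(z,y)>0.$$
Return $x=R^{\mathsf T}q$.

**The correcting flow.** Suppose that a vector $b_0$ has $\|b_0\|_R\le t$. By Lemma 3.2(b), we can write $b_0/(At)=Bg+e$ with $|g|\le u$ and $\ell(g)+\|e\|_1\le1$. Finding such a pair $(g,e)$ is a flow program of width $1$.

Run the iteration above on this program with $\eta'=1/(2A)$. It splits off an explicitly $At$-small part of $b_0$ and leaves a remainder of norm at most $t/2$. Start from $b_0=\mathrm{res}(\bar z)$ and $t=\eta/(3A)$, and repeat $O(\log N)$ times. The parts sum to a $(2\eta/3)$-small vector. By Lemma 3.2(b), $\|\cdot\|_1\le N^{O(1)}\|\cdot\|_R$, so the last remainder has $\ell_1$-norm at most $\eta/3$. ∎

#### A.2.2. Finding Short Walks or a Cut

In the rest of the appendix, we assume the hypotheses of Lemma 3.4. The two isolated vertices are $\mathsf s$ and $\mathsf t$, and all other vertices are called *ordinary*.

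**Lemma A.1.** *Let $E'\subseteq E$, let $\rho^+,\rho^-\ge0$ be weights on the ordinary vertices, let $\Lambda$ be moderate, and let $1\le M=\tilde O(1)$. Let the edges outside $E'$ carry tolls $\tau_e\ge0$ with $\sum_{e\notin E'}u_e(\tau_e-M\ell_e)_+\le M\Lambda$. With high probability, in near-linear work and $\tilde O(1)$ depth, one can find one of the following.*

- ***A cut:*** *a function $x:V\to[0,1]$ with $\langle\rho^+,1-x\rangle+\langle\rho^-,x\rangle+\Psi_{E'}(x)\le\Lambda$.*
- ***Walks:*** *the endpoints and amounts of $O(|V|+|E|)$ walks of total amount at least $\Lambda/2$. At most $\rho^+(v)$ starts at $v$, and at most $\rho^-(v)$ ends there. Each walk has length at most $10$ and toll at most $1$. The congestion is at most $2$ on $E'$ and at most $1/M$ elsewhere.*

*Proof.* Divide capacities and weights by $\Lambda$, so that $\Lambda=1$. The variables are a flow $f$ on $E'$ with $|f|\le u$, and vectors $0\le\sigma^\pm\le\rho^\pm$, subject to $\ell(f)+\|\sigma^+\|_1+\|\sigma^-\|_1\le3$. The residual is
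$$\mathbf 1_{\mathsf s}-\mathbf 1_{\mathsf t}+\sum_v\sigma_v^+(\mathbf 1_v-\mathbf 1_{\mathsf s})-\sum_v\sigma_v^-(\mathbf 1_v-\mathbf 1_{\mathsf t})-Bf.$$
This is a flow program of width $6$. Apply Lemma 3.3 with $\eta=1/(20M)$.

*Suppose that a certificate $y$ is returned.* Testing it at zero gives $y_{\mathsf s}>y_{\mathsf t}$. The entries of the residual sum to zero, so we may normalize $y_{\mathsf s}=1$ and $y_{\mathsf t}=0$. Fractional knapsack duality gives a multiplier $t\ge0$ with
$$3t+\langle\rho^+,(1-t-y)_+\rangle+\langle\rho^-,(y-t)_+\rangle+\sum_{e=vv'\in E'}u_e\big(|y_v-y_{v'}|-t\ell_e\big)_+<1.$$
Then $t<1/3$, so $t\le1-2t$. The function $(y-t)/(1-2t)$, clipped to $[0,1]$, is a cut.

*Otherwise, we have a correcting flow $g$.* Form directed arcs from $f+g$, together with arcs $\mathsf s\to v$ of amount $\sigma_v^+$ and arcs $v\to\mathsf t$ of amount $\sigma_v^-$. Since $\mathsf s$ and $\mathsf t$ are isolated, (3) implies the following.

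- At least $1-\eta$ leaves $\mathsf s$.
- The ordinary vertices have total imbalance at most $\eta$.
- The total cost is $\ell(f+g)\le2$.
- The total toll, weighted by amount, is at most $2M\eta=0.1$.

We decompose this flow by shortcutting, in the spirit of Agarwal et al. (2024). In each round, color every arc red or blue at random. At every ordinary vertex, lay out the incoming red arcs and the outgoing blue arcs as two sequences of intervals starting at zero. Concatenate the overlapping portions, keep the remainders, and delete loops. The number of arcs does not grow. Each arc records its length, its toll, and its first and last ordinary vertices.

Let $I_v$ and $O_v$ be the amounts that enter and leave an ordinary vertex $v$. Their difference is invariant. With probability at least $1/4$, at least half of $I_v$ is red and at least half of $O_v$ is blue. So $\sum_v\min\{I_v,O_v\}$ shrinks by a factor $7/8$ in expectation.

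After $O(\log N)$ rounds, this sum is at most $0.1$ with high probability. The arcs from $\mathsf s$ to $\mathsf t$ then carry at least $1-2\eta-0.1\ge0.8$. Discarding those of length above $10$ or toll above $1$ loses at most $0.3$. ∎

#### A.2.3. Charts

A *chart* gives each vertex a label and a height $\phi(v)\in[0,1]$. For an edge $e=vv'$, let $\nabla\phi(e)=|\phi(v)-\phi(v')|$ if the labels agree, and $\nabla\phi(e)=\phi(v)+\phi(v')$ otherwise. Let $K=\Theta(\log^2N)$ and $K'=8(K+1)$.

The next lemma is a cut-matching game. It uses the entropy potential of Khandekar et al. (2007) and the random features of Rahimi & Recht (2007).

**Lemma A.2.** *Let $\rho\ge0$ be weights on the ordinary vertices with $\|\rho\|_1\le Q\Lambda$, where $1\le Q=\tilde O(1)$ and $\Lambda$ is moderate. With high probability, in near-linear work and $\tilde O(1)$ depth, one can find $K+1$ charts, a set $V_0\subseteq V$, and edge values $\chi\ge0$ with the following properties, where $T=O(Q\log^3N)$.*

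1. *$\rho(V_0)\le3K\Lambda$ and $\sum_eu_e\chi(e)\le K'K\Lambda$.*
2. *Every chart has $\nabla\phi\le K'\ell+\chi$, and every vertex has height $1$ in some chart.*
3. *For each chart, any demand of load at most $\rho$ between equally labeled vertices outside $V_0$ can be routed with congestion $4T$ on walks of length at most $20T$.*

*Proof.* For $v\in\operatorname{supp}\rho$, we implicitly maintain a probability vector $F_v$, which is initially $\mathbf 1_v$.

**Tests.** Let $n_0=\lceil C\log N\rceil$. A test draws vectors $g_j$ with independent standard Cauchy entries, and uniform phases $\varphi_j$. It computes
$$X(v)=\frac1{n_0}\sum_{j=1}^{n_0^2}\cos\big(\langle g_j,F_v\rangle+\varphi_j\big).$$
It then draws $t$ uniformly from $[-n_0,n_0]$. The *sources* are the vertices with $X(v)\ge t+\frac18$, and the *sinks* are those with $X(v)\le t-\frac18$.

For two vertices $v,v'$, the differences of corresponding cosines are independent, symmetric and bounded by $2$. Their variance is $1-\exp(-\|F_v-F_{v'}\|_1)$. This has two consequences.

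- By Bernstein's inequality, with high probability every source $v$ and sink $v'$ satisfy $\|F_v-F_{v'}\|_1\ge1/n_0$.
- If $\|F_v-F_{v'}\|_1>1$, the Paley–Zygmund inequality gives $X(v)-X(v')\ge\frac12$ with constant probability. So $v$ is a source and $v'$ is a sink with probability at least a constant times $1/n_0$. With high probability, $K$ independent tests split every such pair in this way.

**Rounds.** In each round, draw $K$ new tests. For each test, apply Lemma A.1 with $E'=E$ and with $\rho$ restricted to the sources and to the sinks. Stop if all $K$ calls return cuts.

Otherwise take one set of walks, and let $D(v,v')=D(v',v)$ be the amount between $v$ and $v'$. Update
$$F_v\leftarrow F_v+\sum_{v'}\frac{D(v,v')}{2\rho(v)}(F_{v'}-F_v).$$
The products $\langle g_j,F_v\rangle$ are computed by applying the successive sparse updates to $g_j$.

By concavity of entropy and Pinsker's inequality, the update raises $\sum_v\rho(v)\,\mathrm{Ent}(F_v)$ by at least
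$$\frac14\sum_{\{v,v'\}}D(v,v')\|F_v-F_{v'}\|_1^2\ge\frac{\Lambda}{8n_0^2}.$$
This potential is at most $Q\Lambda\ln|V|$. So there are at most $T=O(Q\log^3N)$ updates.

**Routing.** After $t$ updates, the demand $\rho(v)F_v(v')$ can be routed with congestion $2t$ on walks of length at most $10t$. To see this by induction, first send $D(v,v')/2$ in each direction along the newest walks. Each vertex then holds $\rho(v)$ again, and we continue with the previous routing.

If $\|F_v-F_{v'}\|_1\le1$, then $\min\{F_v,F_{v'}\}$ has mass at least $\frac12$. Route such a pair through an intermediate vertex drawn in proportion to this minimum. For a demand of load at most $\rho$, this uses the routing above at most twice. The congestion is at most $4T$ and the length is at most $20T$.

**The charts.** Let $x=(x_1,\dots,x_K)$ be the cuts of the last round. Let $V_0$ contain, for each test $j$, its sources with $x_j<\frac23$ and its sinks with $x_j>\frac13$. For $e=vv'$, put
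$$\chi(e)=K'\sum_j\big(|x_j(v)-x_j(v')|-\ell_e\big)_+.$$
The cut inequalities give property 1. If $v,v'\in\operatorname{supp}\rho\setminus V_0$ and $\|x(v)-x(v')\|_\infty<\frac13$, then no test splits them. Hence $\|F_v-F_{v'}\|_1\le1$.

For $a=0,\dots,K$, take the grid of side $\frac14$ in $\mathbb R^K$, shifted by $a/(4(K+1))$ in every coordinate. In chart $a$, the label of $v$ is the cell that contains $x(v)$. Its height is $K'$ times the $\ell_\infty$-distance from $x(v)$ to the boundary of that cell, truncated at $1$. This gives property 3, and it gives $\nabla\phi(e)\le K'\|x(v)-x(v')\|_\infty\le K'\ell_e+\chi(e)$.

Each of the $K$ coordinates of $x(v)$ is at distance less than $1/K'$ from a grid boundary for at most one shift. So $v$ has height $1$ for some shift. ∎

#### A.2.4. Building a Hierarchy

*Proof of Lemma 3.4.* Lemma A.2 connects given vertex weights, but it creates new boundary weight $u_e\chi(e)$. We repeat it on geometrically decreasing weights. Property (H2) also requires the later weights to be connected to the earlier charts. We achieve this by routing them into those charts, and by shrinking a chart wherever this fails.

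Let $U_t=2^{1-t}\sum_eu_e$. Choose $L=\Theta(\log N)$ so that $U_L<\frac12u_e\min\{1,\ell_e\}$ for all $e$. Put
$$K''=L(K+1),\qquad Q=28K'K'',\qquad \delta=\frac1{2L},\qquad M=16K'L^2Q.$$
There are phases $t=0,\dots,L-1$. Phase $t$ creates $K+1$ charts and edge values $\chi_{t+1}$. We set $\chi_0\equiv1$.

**Tokens.** For each edge $e$, endpoint $v$ and index $t$, there is a *token* $(v,e,t)$ located at $v$, of weight $u_e\chi_t(e)$. It is born *active* at the start of phase $t$. At the end of a phase, an active token may *settle*, and a settled token may be reactivated. The *rank* of a settled token is the last phase in which it was active. Thus its rank is at least its birth index. Each phase also designates some tokens, permanently, as its *anchors*.

At the start of phase $t$, and at the end for $t=L$, we maintain four invariants.

- **(I1)** The active tokens have total weight at most $U_t$.
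- **(I2)** Each chart of phase $s<t$ has $\nabla\phi\le K'\ell+\chi_{s+1}+\dots+\chi_t$.
- **(I3)** Each settled token of rank $s$ is an anchor of phase $s$. It has a *home chart* of that phase, in which its height is at least $1-t\delta$.
- **(I4)** For each chart of phase $s$, the settled tokens of rank at least $s$ and positive height can simultaneously send their weights to anchors of phase $s$ with the same label. The walks have length at most $10t$ and congestion at most $\kappa_t$. Each anchor receives at most $\kappa_t$ times its weight.

Here $\kappa_0=1$ and $\kappa_{t+1}=(1+1/L)\kappa_t+8Q$, so $\kappa_L=O(LQ)$.

**Phase $t$.** Let $\Lambda=U_t/Q$. Changes in the status of tokens take effect at the end of the phase.

*Step 1.* Apply Lemma A.2 to the active weights. This creates the new charts. Active tokens in $V_0$ stay active. The others become the anchors of phase $t$, and each chooses a new chart in which its height is $1$ as its home.

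*Step 2.* Treat each older chart as follows. Let $V'=\{\phi>\delta\}$, and let $E'$ consist of the edges inside $V'$ whose ends have equal labels. Give each other edge the toll
$$\tau_e=\frac2\delta\Big(K'\ell_e+\frac{\text{active weight on }e}{u_e}\Big).$$
By (I1), these tolls satisfy the hypothesis of Lemma A.1.

Call that lemma repeatedly until it returns a cut $x$. In every call, $\rho^+$ is the active weight in $V'$ that has not yet been sent, and $\rho^-$ is the full weight of the settled tokens whose home is this chart. At most $2Q$ calls return walks. Call a vertex of $V'$ *linked* if at least half of its active weight has been sent. Then:

- active tokens at unlinked vertices of $V'$ with $x<\frac23$ stay active;
- settled tokens with this home and with $x>\frac13$ are reactivated;
- the height becomes $\phi'=\min\{(\phi-\delta)_+,(2-3x)_+\}$.

*Step 3.* All other active tokens settle. Let $\chi_{t+1}(e)$ be the value $\chi(e)$ from Step 1, plus $K'(|x_v-x_{v'}|-\ell_e)_+$ for each older chart whose set $E'$ contains $e=vv'$.

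**Proof of (I1)–(I3).** Step 1 keeps weight at most $3K\Lambda$ active. By the cut inequality, each older chart keeps at most $6\Lambda$ active and reactivates at most $3\Lambda$. The new tokens have weight at most $2K'K''\Lambda$. The total is at most $14K'K''\Lambda=U_{t+1}$, which proves (I1).

For (I2), the new charts are covered by Lemma A.2. Consider an older chart and an edge $e=vv'$.

- If $e\in E'$, then $\nabla\phi'(e)\le\max\{\nabla\phi(e),3|x_v-x_{v'}|\}$, and the second term is at most $K'\ell_e+\chi_{t+1}(e)$.
- If the labels differ, then $\nabla\phi'(e)\le\nabla\phi(e)$, because $\phi'\le\phi$.
- In the remaining case, one end, say $v'$, has $\phi(v')\le\delta$. Then $\nabla\phi'(e)\le(\phi(v)-\delta)_+\le\nabla\phi(e)$.

For (I3), a token that remains settled has $2-3x\ge1$ in its home chart. So its height falls by exactly $\delta$.

**Proof of (I4).** For a new chart, the tokens in question are themselves anchors. Now consider a chart of phase $s<t$. Heights only fall, so the old routing still serves the tokens that remain settled.

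A newly settled token with $\phi'>0$ lies in $V'$ and has $x<\frac23$. Its vertex is therefore linked. Scale the walks from each linked vertex by a factor of at most $2$, so that they carry all of its active weight. These walks have congestion at most $8Q$ on $E'$ and at most $4Q/M$ elsewhere. They deliver at most $4Q$ times its weight to each anchor. However, a walk may end at the wrong label, and we must redirect it.

Take a walk that starts at label $C$. Let $\psi=\min\{\phi,\delta\}$ on the vertices of label $C$, and let $\psi=0$ elsewhere. At the start, $\psi=\delta$. If $\psi$ stays positive, the walk ends at label $C$.

Otherwise stop the walk at the first zero of $\psi$, and consider its steps $v\to v'$ at which $\psi$ falls. Each such step uses an edge $e\notin E'$. Its tail $v$ has label $C$ and positive height. The fall is at most $\nabla\phi(e)$. By (I2), summing over these steps gives
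$$\sum\Big(K'\ell_e+\sum_{j=s+1}^t\chi_j(e)\Big)\ge\delta.$$
The toll of the walk is at most $1$. So the terms $K'\ell_e$, together with the terms for which the token $(v,e,j)$ is active, contribute at most $\delta/2$. The terms of settled tokens therefore sum to at least $\delta/2$. Distribute the amount of the walk among these tokens in proportion to their terms, using prefixes of the walk.

In total, a token $(v,e,j)$ receives at most
$$\frac2\delta\,\chi_j(e)\cdot\frac{4Qu_e}{M}\le\frac{u_e\chi_j(e)}L.$$
It is settled, has rank greater than $s$, and has label $C$ and positive height. So the old routing of (I4), scaled by $1/L$, forwards everything to anchors of label $C$. This proves (I4) with $\kappa_{t+1}$ and length $10(t+1)$.

**The hierarchy.** Let $E_0=E$, and let $\mathcal P_0^\theta$ consist of the singletons. For $i\ge1$, put
$$\chi_{\ge i}=\sum_{j=i}^L\chi_j,\qquad E_i=\{e:\chi_{\ge i}(e)>\ell_e\}.$$
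By (I1), $u_e\chi_L(e)\le U_L$, so $E_L=\emptyset$.

For $i\ge1$, the label of $v$ in $\mathcal P_i^\theta$ has one entry for each chart of phase at least $i-1$. The entry is the chart label of $v$ if $\phi(v)>\theta$, and a blank otherwise. These partitions become coarser as $i$ grows. Each label changes at most $K''$ times, which gives (H3).

A chart separates the ends of $e$ with probability at most $2\nabla\phi(e)$. By (I2), for $i\ge1$,
$$\Pr[\mathcal P_i^\theta\text{ cuts }e]\le4K'K''\max\{\ell_e,\chi_{\ge i}(e)\}.$$
This proves (H1).

It remains to prove (H2). Let $i\ge1$ and $e\in E_i$. By the choice of $L$, at least half of the weight $u_e\chi_{\ge i}(e)$ at either end of $e$ is settled. All tokens of birth index $0$ are settled too. Hence, for every $i$, the value $\mathbb E\beta_i^\theta(v)$ is at most $8K'K''$ times the weight of the settled tokens at $v$ of rank at least $i$.

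Take a demand as in (H2), and split it among these tokens in proportion to their weights. Consider one resulting pair of tokens. Let $s\ge i$ be the smaller of their two ranks, and assign the pair to the home chart of a token of that rank.

By (I3), that token has height at least $\frac12$ in this chart. The two tokens share a part of some $\mathcal P_{i+1}^\theta$, whose labels include this chart. So both tokens have positive height and the same chart label. By (I4), both can send their shares to anchors of phase $s$ with that label. Property 3 of Lemma A.2 connects those anchors.

Summing over the $K''$ charts, the congestion is $O(K'K''^2\kappa_LT)$ and the walks have length at most $20(L+T)$. These bounds are fixed polynomials in $\log N$. The given hierarchies affect only the running time of the $\tilde O(1)$ calls to Lemma A.1. This proves (H2) and the lemma. ∎
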